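# Approximation Schemes with Exponent d for Multiobjective Knapsack and Paths in Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of the $m$ edges of a directed acyclic graph carries an integer weight and $d$ further nonnegative integer criteria, where $d$ is a constant. We give a deterministic algorithm that approximates the Pareto set of the paths from a given source, with no loss in weight and relative error $\varepsilon$ in every other criterion. It runs in $\tilde O(m/\varepsilon^d)$ time, ignoring factors polylogarithmic in $m$, $1/\varepsilon$ and the largest input number. The standard rounding method is slower by a factor of $n^d$ on graphs with $n$ vertices.

For integer inputs, this gives $\tilde O(n/\varepsilon^d)$-time approximation schemes for 0-1 knapsack with $d$ profits and for makespan on $d+1$ unrelated machines. For paths and for knapsack, the exponent $d$ is optimal under the Strong Exponential Time Hypothesis.

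## 1 Introduction

In the *multiobjective knapsack problem*, each of $n$ items has a weight and $d$ profits. We want a short list of subsets such that every subset is matched by a listed one that weighs no more and earns at least a $1-\varepsilon$ fraction of each profit. For $d=1$, this amounts to approximating 0-1 knapsack for all capacities at once.

Like many dynamic programs, this is a problem about paths in a directed acyclic graph (DAG). Take vertices $0,\dots,n$, and join $i-1$ to $i$ by one edge for taking item $i$ and another for skipping it. In the general *multicriteria path problem*, every edge of a graph carries a weight and a vector of $d$ further criteria. Every path from the source must be matched by a listed path with the same endpoint, no larger weight, and nearly the same vector. Fully polynomial approximation schemes for constant $d$ have long been known [9, 17, 20, 21].

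A list of about $1/\varepsilon^d$ paths per vertex is always enough. The usual algorithms nevertheless keep about $(n/\varepsilon)^d$, because they round after every edge and the errors of up to $n$ roundings add up. Is this factor of $n^d$ necessary?

The accumulation of error is a central concern of Chan's paper on 0-1 knapsack [6]. He limits it by divide-and-conquer and by a number-theoretic way of rounding less often. Among other results, he improves $O(n^2/\varepsilon)$ to $\tilde O(n^{3/2}/\varepsilon)$. Later work reached $\tilde O(n+1/\varepsilon^2)$ [7, 16] and then a subquadratic bound [8]. These algorithms concern a single profit, and they rely on the freedom to reorder and regroup items, which a general DAG does not offer.

We show that the factor of $n^d$ can be removed for every DAG and every constant $d$: the problem can be solved deterministically in $\tilde O(m/\varepsilon^d)$ time. The inputs are integers of absolute value at most $W$, and $\tilde O$ hides a power of $\log(mW/\varepsilon)$ whose exponent depends on $d$. Table 1 lists some consequences. Under the Strong Exponential Time Hypothesis (SETH), the exponent of $1/\varepsilon$ cannot be lowered for paths or for knapsack, even at an arbitrary polynomial cost in the number of edges or items.

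| problem | running time | reference | year |
|---|---|---|---|
| knapsack with $d$ profits | $\tilde O(n^{d+1}/\varepsilon^d)$ | Erlebach et al. [9] | 2002 |
| | $\tilde O(n^{3/2}/\varepsilon)$ ($d=1$, randomized) | Chan [6] | 2018 |
| | $\tilde O(n/\varepsilon^d)$ | Appendix A | |
| paths with $d+1$ criteria | $\tilde O(mn^{d+1}/\varepsilon^d)$ (digraphs) | Tsaggouris and Zaroliagis [20] | 2009 |
| | $\tilde O(mn^{d}/\varepsilon^d)$ (DAGs) | standard rounding | |
| | $\tilde O(mn/\varepsilon^d)$ (digraphs, nonnegative costs) | Appendix A | |
| | $\tilde O(m/\varepsilon^d)$ (DAGs) | Section 4 | |
| makespan, $d+1$ unrelated machines | $O(n^{d+1}/\varepsilon^d)$ | Horowitz and Sahni [10] | 1976 |
| | $n(1/\varepsilon)^{O(d)}$ | Jansen and Porkolab [11] | 2001 |
| | $\tilde O(n/\varepsilon^d)$ | Appendix A | |

**Table 1.** Approximation schemes for constant $d$.

The proof is an induction on $d$ with two steps. First, we reduce the exact treatment of the weight to a polylogarithmic-factor approximation, by repeatedly updating and smoothing a potential function. Second, we obtain that approximation from the exact algorithm in dimension $d-1$. When a stored path has drifted, we pick a coordinate that would bring it back and treat that coordinate as the weight. The lower-dimensional algorithm then loses nothing in this coordinate, and it keeps the other coordinates from drifting further.

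Several ingredients have precedents. Klein and Subramanian [13] and Rozhoň et al. [18] turn approximate distances into exact ones by means of potentials. Smoothing a feasible potential by convolution is familiar from the numerical analysis of Bellman equations [14]. Exponential penalties for drift appear in balancing games [19]. Our divide-and-conquer step is a form of the logarithmic method [4], and it controls error in the same way as Lemma 2(i) of [6].

Two related lines of work concern $d=1$. For subset sum, one can sparsify without accumulating error by keeping neighbors on both sides of each discarded value [5, 12], and Mao [16] developed an analogue for knapsack. For two criteria in general digraphs, the classical $\tilde O(mn/\varepsilon)$ bound [15] has been improved in its dependence on $n$ when both criteria are approximated [3], most recently to $\tilde O(m/\varepsilon^9)$ [2]. Our near-linear bound requires an acyclic graph.

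## 2 Preliminaries

Logarithms are to base 2, $\|\cdot\|$ is the maximum norm, and $\mathrm{Box}(\rho)$ is the set of vectors of norm at most $\rho$. Parallel edges are allowed.

An *instance in dimension $d$* consists of:

- a DAG $G$ with $m$ edges and a source $s$ that reaches every vertex;
- a vector $r_e\in\mathbb R^d$ and a weight $w_e\in\mathbb R$ on each edge, with arbitrary signs;
- an integer radius $\rho\ge1$.

We write $r(P)$ and $w(P)$ for sums along a path $P$. The path is *$\rho$-confined* if the vector of each of its prefixes lies in $\mathrm{Box}(\rho)$.

The instance has *precision $b$* if $m,\rho\le 2^b$ and all coordinates and weights are multiples of $2^{-b}$ of absolute value at most $2^b$. In the proofs, $\tilde O$ hides factors $b^{O(1)}$. Every auxiliary instance will have precision $O(b)$.

The induction has to produce functions as well as paths. By a *spline* we mean a function, possibly discontinuous, that is a polynomial on each half-open cube of a grid. The side length of the grid must be a power of two with reciprocal $\tilde O(1)$. The polynomials must have degree $\tilde O(1)$ and rational coefficients with $\tilde O(1)$ bits over a common denominator.

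A *solution* of an instance gives, for each vertex $v$, a spline $\varphi_v$ on $\mathrm{Box}(\rho)$ and a list $\mathcal P_v$ of $\tilde O(\rho^d)$ paths from $s$ to $v$, all $(\rho+3)$-confined, with the following properties.

- **(S1)** $\varphi_s\le0$ on $\mathrm{Box}(1)$.
- **(S2)** $\varphi_v(z+r_e)\le\varphi_u(z)+w_e$ for every edge $e=uv$, whenever $z,z+r_e\in\mathrm{Box}(\rho)$.
- **(S3)** For every $v$ and $z\in\mathrm{Box}(\rho)$, either $\varphi_v(z)>2^{2b}$, or some $P\in\mathcal P_v$ has $\|r(P)-z\|\le3$ and $w(P)<\varphi_v(z)+2^{-b}$.

Say that dimension $d$ is *easy* if a solution can be computed deterministically in $\tilde O(m\rho^d)$ time. Dimension 0 is easy, since we can take ordinary distances and shortest paths.

Paths are stored as persistent balanced trees whose leaves are edges. We annotate each tree node with the sums, and the largest suffix sums, of the quantities we need. It then takes $\tilde O(1)$ time to concatenate, split, read a total, or find the shortest suffix whose sum exceeds a threshold. Our reductions translate a path of an auxiliary graph by replacing its first edge with a stored path and renaming its other edges. The renaming is done once per tree node, so all this bookkeeping costs a factor of $\tilde O(1)$. A stored path can be printed in time near-linear in its length.

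We will use three elementary facts.

**Fact 1.** *Suppose that dimension $d$ is easy. Let $\delta/3$ be a power of two, and let $\rho$ be a positive multiple of $\delta/3$. In $\tilde O(m(\rho/\delta)^d)$ time we can list, for each vertex $v$, $\tilde O((\rho/\delta)^d)$ paths from $s$ to $v$, all $(\rho+\delta)$-confined. For every $\rho$-confined path $Q$ from $s$ to $v$, some listed $P$ satisfies $w(P)\le w(Q)$ and $\|r(P)-r(Q)\|\le\delta$.*

*Proof.* Rescale the vectors so that $\delta=3$, let $b$ be the resulting precision, and compute a solution. By (S1) and (S2), $\varphi_v(r(Q))\le w(Q)\le2^{2b}$. Apply (S3) at $z=r(Q)$, and recall that weights are multiples of $2^{-b}$. ∎

**Fact 2.** *Given a power of two $S$ and a number $V\ge1$, there is a probability density $K$ on $\mathbb R^d$ with the following properties. It is constant on the open cubes of the grid of side $S$, and it is supported in $\mathrm{Box}(R)$ for $R=S\lceil\log(2(d+1)V)\rceil$. If $0\le f\le V$ and $\|z-z'\|\le S$, then*
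$$(K*f)(z)\le2^d(K*f)(z')+1.$$

*Proof.* Let $K(x)$ be proportional to $2^{-\sum_i\lfloor|x_i|/S\rfloor}$ on $\mathrm{Box}(R)$. Shifting a point of $\mathrm{Box}(R-S)$ by at most $S$ changes its density by a factor of at most $2^d$. The mass outside $\mathrm{Box}(R-S)$ is at most $d\,2^{1-R/S}\le1/V$. ∎

Convolving a spline with $K$ gives a spline on the common refinement of the two grids, with degree one higher in each variable. In our uses, each new piece is computed exactly from $\tilde O(1)$ old pieces, and bit lengths grow by an additive $\tilde O(1)$.

**Fact 3.** *For a constant integer $T\ge4$ and any $U\ge2$, there is a nonincreasing, $O(\log U)$-Lipschitz function $\pi:\mathbb R\to[0,1]$ with $\pi(2)\ge1-1/U$ and $\pi(3)\le1/U$. On $[-T,T]$, it is a rational polynomial of degree and bit length $O(\log U)$.*

*Proof.* For $t\in[-T,T]$, let $\pi(t)$ be the probability that $k$ coins of bias $(t+T)/(2T)$ show at most $k(5/2+T)/(2T)$ heads. Its derivative has absolute value at most $k$. By Hoeffding's inequality, $k=O(\log U)$ suffices. Extend $\pi$ by constants outside $[-T,T]$. ∎

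## 3 Two Reductions

The first reduction shows that a much weaker guarantee on the weight is enough.

Consider a DAG $\Gamma$ with $M$ nodes and arcs in total. Some nodes without incoming arcs are designated as *start nodes*. Each arc $a$ has a vector $r_a\in\mathrm{Box}(1)$ and an integer cost $c_a\ge1$. We are also given a power of two $U$, called the *cap*. All these numbers have precision $O(b)$. A *route* is a path that begins at a start node.

A *rough solution* consists of splines $\psi_v:[0,1)^d\to[0,U]$ for all nodes $v$, and routes $P_v$ to some of the nodes, with the following properties.

- **(R1)** $\psi_v=0$ at start nodes.
- **(R2)** $\psi_v(z+r_a)\le\psi_u(z)+\alpha c_a$ for every arc $a=uv$, whenever $z,z+r_a\in[0,1)^d$.
- **(R3)** If $\psi_v(z)<U$, then $P_v$ exists, is $\beta$-confined, and has cost $c(P_v)\le\psi_v(z)$.

Here $\alpha=O(\log^{d+1}U)$ and $\beta=O(\log U)$ are positive integers that depend only on $d$ and $U$.

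**Lemma 4.** *If rough solutions in dimension $d$ can be computed deterministically in $\tilde O(M)$ time, then dimension $d$ is easy.*

*Proof.* We may assume that $b$ exceeds a suitable constant. Multiply all weights by $2^{4b}$, so that every path has weight at most $F=2^{6b}$ in absolute value. Put
$$U=4F,\qquad \alpha'=2^{d+2}\alpha,\qquad \gamma=\frac1{2^{d+1}\alpha'},\qquad J=\frac{\log U}{\gamma}.$$
Let $S$ be the least power of two with $S\ge2\beta+1$. Take $K$ and $R$ from Fact 2 with $V=U^2$. Multiply all vectors by the least power of two $A\ge12(J+1)R$. The numbers $J,S,R,A$ are all $\tilde O(1)$. Define
$$X_j=\mathrm{Box}(\rho A+A/4-3jR),\qquad X'_j=\mathrm{Box}(\rho A+A/4-(3j+2)R).$$

We construct splines $\varphi^j_v$ on $X_j$ for $j=0,\dots,J$. The *reduced cost* of an edge $e=uv$ is
$$c_e(z)=w_e+\varphi^j_u(z)-\varphi^j_v(z+r_e),$$
defined when $z,z+r_e\in X_j$. We maintain
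$$c_e(z)\ge1,\qquad\text{and}\qquad c_e(z)\le2^{d+1}c_e(z')\ \text{ if }\ \|z-z'\|\le S.\tag{1}$$

Let $i(v)\in\{0,\dots,m\}$ be the rank of $v$ in a topological order, with $i(s)=0$. To *smooth* a family $(\varphi_v)$ is to replace each $\varphi_v$ by $K*\varphi_v-i(v)$. This replaces $c_e$ by $K*c_e+i(v)-i(u)$. By Fact 2, if the reduced costs lie in $[0,V]$ before smoothing, then (1) holds afterwards on a box whose radius is smaller by $R$. All our functions will be $O(JU)$ in absolute value, so the upper bound $V$ always holds.

*Initialization.* For $v\ne s$, start with the constant function equal to the minimum weight of a path from $s$ to $v$. For $s$, start with the function that is $0$ on $\mathrm{Box}(3A/2)$ and $3F$ elsewhere. The reduced costs are nonnegative. Smooth this family to obtain $\varphi^0$.

*Round $j$, for $0\le j<J$.* Build $\Gamma$ with a node $(v,q)$ for each vertex $v$ and each $q\in\mathbb Z^d\cap X'_j$. The start nodes are those with $v=s$. For an edge $e=uv$, join $(u,q)$ to $(v,q')$ whenever $\|q+r_e-q'\|<1$. Give this arc the vector $q+r_e-q'$ and the cost $\lceil c_e(q)\rceil$. The graph has size $\tilde O(m\rho^d)$.

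Compute a rough solution, and put $\psi_v(z)=\psi_{(v,\lfloor z\rfloor)}(z-\lfloor z\rfloor)$ for $z\in X'_j$. By (R2) and (1),
$$\psi_v(z+r_e)\le\psi_u(z)+\alpha'c_e(z)\qquad\text{whenever }z,z+r_e\in X'_j.$$
Thus $\varphi^j+\psi/\alpha'$ has nonnegative reduced costs on $X'_j$. Smooth it to obtain $\varphi^{j+1}$.

Each route returned in this round, say from $(s,q_0)$ to $(v,q)$, projects to a path of $G$. We add that path to $\mathcal P_v$ if $\|q_0\|\le2A$. A prefix ending at $(u,q')$ has a $G$-vector within $\beta$ of $q'-q_0$, so the added path is $(\rho+3)A$-confined.

*Correctness.* Property (S2) for $\varphi^J$ follows from (1). Since $\psi_s=0$ and $i(s)=0$, the function at $s$ changes only through convolutions, whose total radius is at most $A/12$. It therefore remains nonnegative, equal to $0$ on $\mathrm{Box}(A)$, and equal to $3F$ outside $\mathrm{Box}(7A/4)$. This gives (S1).

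For (S3), fix $v$ and $z^*\in\mathrm{Box}(\rho A)$. Let $Z$ be the least weight of a path $P$ in the final list $\mathcal P_v$ with $\|r(P)-z^*\|\le3A$. If there is no such path, let $Z=2F$. We claim that in round $j$,
$$2^{d+1}\psi_v(z)\ge Z-\varphi^j_v(z)\qquad\text{whenever }\|z-z^*\|\le(J-j)R.\tag{2}$$
All such $z$ lie in $X'_j$. The right side is at most $3F+(J+1)m\le U$, so we may assume $\psi_v(z)<U$.

Let $P$ be the projection of the route given by (R3), and translate $P$ so that it ends at position $z$. Its position at each node $(u,q')$ of the route is then within $2\beta+1\le S$ of $q'$. Summing reduced costs along the translated path, and using (1) and (R3), we get
$$w(P)+\varphi^j_s(z-r(P))-\varphi^j_v(z)\le2^{d+1}\psi_v(z).$$
If $\|q_0\|\le2A$, then $P$ is listed and $\|r(P)-z^*\|\le2A+S+JR\le3A$, so $w(P)\ge Z$. Otherwise $z-r(P)$ lies outside $\mathrm{Box}(7A/4)$, and the first two terms sum to at least $-F+3F\ge Z$. This proves (2).

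Let $D_j$ be the supremum of $Z-\varphi^j_v(z)$ over $\|z-z^*\|\le(J-j)R$. We have $D_0\le U$, and (2) gives $D_{j+1}\le(1-\gamma)D_j+m$. Hence
$$Z-\varphi^J_v(z^*)=D_J\le1+m/\gamma<2^{3b}.$$
After both scalings are undone, this is (S3). The $J=\tilde O(1)$ rounds take $\tilde O(m\rho^d)$ time in total. ∎

Lemma 4 makes many passes over the whole graph. We will need to use it on a graph that is still under construction, where each new vertex depends on the answers at earlier ones. The second reduction makes this possible.

Suppose that a DAG $H$ with a root is built by visiting the nodes of $\Gamma$ in topological order. The visit to $v$ creates $\tilde O(1)$ vertices *over $v$*, together with all their incoming edges. Each vertex receives at most one edge from the root. Every other edge lies *over an arc* $a=uv$, meaning that it joins a vertex over $u$ to a vertex over $v$. There are $\tilde O(1)$ edges over each arc. The edges of $H$ have weights and $(d-1)$-dimensional vectors. Unless we speak of a suffix, paths in $H$ start at the root.

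**Lemma 5.** *Suppose that dimension $d-1$ is easy. In $\tilde O(M)$ total time we can provide, before each node $v$ is visited, a list $L(a,\sigma)$ of $\tilde O(1)$ paths to $\sigma$ for every arc $a=uv$ and every vertex $\sigma$ over $u$, such that:*

- **(L1)** *Every listed path is $17$-confined.*
- **(L2)** *Let $Q$ be a path to $\sigma$. Suppose that $Q$ is $16$-confined, or that $Q$ followed by an edge over $a$ is a prefix of a path in any of the lists. Then $L(a,\sigma)$ contains a path of weight at most $w(Q)$.*

*Proof.* Choose $\delta=\Theta(1/\log M)$ so that $\delta\lceil\log M\rceil\le1$ and $\delta/3$ is a power of two. Put $\rho_k=16+k\delta$.

Split the topological order recursively into halves, starting at depth 0. For an interval of depth $k$ with first half $X$ and second half $X'$, we process $X$, make one call to Fact 1, and then process $X'$. A single node is processed by visiting it. The arcs from $X$ to $X'$ are said to have *depth $k$*.

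The call is made on a graph $H_X$. It contains the root, the vertices over $X$, and all edges of $H$ among them. Any other edge $f$ that ends over $X$ leaves some vertex $\sigma$ and lies over an arc $a$ of depth less than $k$, so $L(a,\sigma)$ is already known. For each $Q\in L(a,\sigma)$, we add an edge from the root that stands for $Qf$. Unreachable vertices are omitted.

Apply Fact 1 to $H_X$ with radius $\rho_k$ and error $\delta$. Expand the resulting paths into paths of $H$, and use them as the lists for the arcs from $X$ to $X'$. By induction these paths are $\rho_{k+1}$-confined, which gives (L1). The calls at each depth take $\tilde O(M)$ time.

For (L2), first suppose that $Qf$ is a prefix of a listed path, with $f$ over $a$. Trace $f$ back through the expansions to the call in which it ends over the first half. Let this call have depth $j$ and first half $Y$. If $f$ comes from outside $Y$, then $Q\in L(a,\sigma)$ and we are done. Otherwise $a$ has both ends in $Y$. Let $Q_0$ be the prefix of $Q$ represented by its first edge in $H_Y$. All prefixes of $Q$ that contain $Q_0$ have vectors in $\mathrm{Box}(\rho_{j+1})$.

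If instead $Q$ is $16$-confined, the same description applies with $j=-1$, with $Y$ the set of all nodes, and with $Q_0$ the first edge of $Q$.

We now prove the following claim by induction on $k$. Let $Q'$ be a prefix of $Q$ that contains $Q_0$ and ends at $\sigma'$ over $u'$. Let $a'$ be an arc of depth $k$ from $u'$ to a node of $Y$, so that $k>j$. Then $L(a',\sigma')$ contains a path of weight at most $w(Q')$ whose vector is within $(k-j)\delta$ of $r(Q')$.

Let $X\subseteq Y$ be the first half of the interval that defines the depth of $a'$. Let $g$ be the first edge of $Q'$ that ends over $X$. If $g$ is the last edge of $Q_0$, then $Q'$ is already represented in $H_X$. Otherwise $g$ lies over an arc inside $Y$ of depth less than $k$. By induction, we can replace the part of $Q'$ before $g$ by a listed path, with no increase in weight and a displacement of at most $(k-1-j)\delta$.

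In both cases we obtain a path of $H_X$ that is confined within $\rho_{j+1}+(k-1-j)\delta=\rho_k$. Fact 1 adds at most $\delta$ to the displacement. This proves the claim, and (L2) is the case $Q'=Q$, $a'=a$. ∎

## 4 An Algorithm with Exponent d

The main step is to remove one dimension.

**Lemma 6.** *Let $d\ge1$. If dimension $d-1$ is easy, then rough solutions in dimension $d$ can be computed deterministically in $\tilde O(M)$ time.*

The proof occupies Sections 4.1–4.3. We charge a route its cost plus a penalty $\eta$ that is exponential in its displacement. An $O(1)$ error in position then changes the charge by $O(\eta)$. Such an error is affordable after a cost of $\Omega(\eta)$ has been paid, or after the route has moved a large constant distance toward the origin. Between these events, the lower-dimensional algorithm keeps the total error at $O(1)$.

We use the constants
$$\Lambda=55d,\qquad C=2^{d(2\Lambda+1)}.$$

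### 4.1 The Construction

For a route $P$, let
$$o=\lfloor r(P)\rfloor\in\mathbb Z^d,\qquad \eta=2^{\|o\|_1},\qquad \theta=\eta\lceil c(P)/\eta\rceil .$$
The *type* of $P$ is $\tau=(o,\theta)$. The *price* of the type, and of the route, is $p(\tau)=\theta+\eta$. Thus
$$c(P)+\eta\le p(\tau)<c(P)+2\eta.\tag{3}$$
An arc $a$ is *cheap* for $\tau$ if $c_a\le\eta/C$.

For each $o$, fix a coordinate $i$ that maximizes $|o_i|$. For $x\in\mathbb R^d$, let $y(x)=-x_i$ if $o_i\ge0$, and $y(x)=x_i$ otherwise. So $y$ measures movement from $o$ toward the origin. Let $x^\perp$ be $x$ with coordinate $i$ deleted. The symbols $\eta$, $y$ and $\perp$ always refer to the type under discussion.

We build a graph $H$ as in Lemma 5. Its vertices over $v$ are pairs $(v,\tau)$, called *states*. Besides a vector and a weight, each edge has an *advance*, written $\mathrm{adv}$. There are two kinds of edges.

- An *entry edge* goes from the root to $(v,\tau)$ and represents a route $P$ of type $\tau$ that ends at $v$. Its vector is $(r(P)-o)^\perp$, its advance is $y(r(P)-o)$, and its weight is minus its advance.
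- A *continuation edge* goes from $(u,\tau)$ to $(v,\tau)$ over an arc $a=uv$ that is cheap for $\tau$. Its vector is $r_a^\perp$, its advance is $y(r_a)$, and its weight is $Cc_a/\eta-y(r_a)$.

Every edge satisfies $|\mathrm{adv}|\le1$ and $0\le w+\mathrm{adv}\le1$. A path $Q$ to $(v,\tau)$ *unfolds* into a route $\widehat Q$ to $v$, and
$$(r(\widehat Q)-o)^\perp=r(Q),\qquad y(r(\widehat Q)-o)=\mathrm{adv}(Q),\qquad c(\widehat Q)\le\theta+\frac\eta C\bigl(w(Q)+\mathrm{adv}(Q)\bigr).\tag{4}$$

Each state stores one path to it, called its *record*. To visit a node $v$, we collect candidate routes to $v$ and then create the states over $v$.

1. If $v$ is a start node, the empty route is a candidate. For every arc $a=uv$ and every state over $u$, the unfolded record followed by $a$ is a candidate.

2. Consider each type $\tau$ for which there are a state $(u,\tau)$ and an arc $a=uv$ that is cheap for $\tau$. For all such arcs, extend the paths of $L(a,(u,\tau))$ by a tentative continuation edge. Let $Q_\tau$ be the lightest of these extensions.
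   - If there is none, or if $w(Q_\tau)>7$, then $\tau$ is *dropped*.
   - Otherwise, if every suffix of $Q_\tau$ (including $Q_\tau$ itself) has advance at most $\Lambda$, then $\tau$ *continues*.
   - Otherwise $\tau$ *finishes*. Let $Q''$ be the shortest suffix with advance greater than $\Lambda$. If $Q''=Q_\tau$, put $Q^*=Q_\tau$. If not, let $Q^*$ be the record of the state at which $Q''$ begins, followed by $Q''$. The unfolding of $Q^*$ is a candidate.

3. Let $p_v$ be the minimum of $U$ and the prices of all candidates. If some candidate has price $p_v$, choose one, and create the state of its type with an entry edge representing it. For each continuing type $\tau$ with $p(\tau)\le p_v$, create $(v,\tau)$ if it does not yet exist, and add all its tentative edges.

The record of a new state is its entry edge if it has one, and $Q_\tau$ otherwise.

### 4.2 Bounding the Routes

We establish four properties, by induction over the visits.

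**(a)** *A path in $H$ that is $16$-confined, or is a prefix of a listed path, has weight at least $-\Lambda$.*

This is clear for the empty path and for an entry edge. Any other such path ends with a continuation edge into a state $(v,\tau)$. By (L2), the path $Q_\tau$ chosen at $v$ is no heavier. Since $\tau$ continued at $v$, we have $w(Q_\tau)\ge-\mathrm{adv}(Q_\tau)\ge-\Lambda$.

Now suppose that $\tau$ is not dropped in step 2. By (L1), $Q_\tau$ is $18$-confined. Applying (a) to its proper prefixes shows that
$$\text{every suffix of }Q_\tau\text{ has weight at most }\Lambda+7\text{ and advance at least }-\Lambda-7.\tag{5}$$
It follows that every record is $18$-confined, has weight at most $7$, and has advance in $[-7,\Lambda]$. By (4), its unfolding costs at most $\theta+\eta/2$.

**(b)** *For every state $(u,\tau)$ and every arc $a=uv$, we have $p_v\le p(\tau)+c_a+2C\eta$.*

The candidate from step 1 costs at most $\theta+\eta/2+c_a$. Its vector is within $\Lambda+1$ of $o$, so its own value of $\eta$ is at most $2^{d(\Lambda+1)}\eta\le C\eta$. Now use (3).

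**(c)** *If $\tau$ finishes at $v$, then $p_v<p(\tau)$.*

By minimality, $\Lambda<\mathrm{adv}(Q'')\le\Lambda+1$. Combining this with (5) and the bounds on records gives
$$\Lambda-7<\mathrm{adv}(Q^*)\le2\Lambda+1,\qquad w(Q^*)\le\Lambda+14,\qquad \|r(Q^*)\|\le54.$$
By (4), the unfolding of $Q^*$ costs at most $\theta+(3\Lambda+15)\eta/C\le\theta+\eta/2$.

Some arc is cheap for $\tau$, and costs are at least 1. So $\eta\ge C$, and hence $|o_i|\ge2\Lambda+1$. The advance therefore does not carry coordinate $i$ past zero. The rounded vector $o'$ of the candidate satisfies
$$\|o'\|_1\le\|o\|_1-(\Lambda-7)+54(d-1)\le\|o\|_1-2.$$
By (3), its price is less than $\theta+\eta/2+2(\eta/4)=p(\tau)$.

**(d)** *All candidates and all unfolded records are $(\log U+O(1))$-confined.*

Every state has $\eta\le U$, so $\|o\|_1\le\log U$. The paths that we unfold, namely the records and the paths $Q^*$, are $54$-confined.

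Their prefixes also have advance $O(\Lambda)$ in absolute value. For a record, this holds because every suffix has advance in $[-\Lambda-7,\Lambda]$. For a prefix of $Q^*$ that ends inside $Q''$, it follows in the same way from (5) and the minimality of $Q''$.

By (4), all positions of the unfolded route from the end of its entry edge onward are within $O(\Lambda)$ of $o$. The extra arc in step 1 moves the last of these positions by at most 1. All earlier positions belong to an earlier candidate, for which the same bound holds by induction.

*Running time.* By (b), a continuing type that receives a state over $v$ has
$$p_v-3C\eta\le p(\tau)\le p_v.$$
Its price is a multiple of $\eta$, so there are $O(1)$ such types for each $o$. Hence every node has at most $\nu=O(\log^dU)$ states, and Lemma 5 applies. Each visit takes $\tilde O(1)$ time plus $\tilde O(1)$ per incoming arc, so $H$ is built in $\tilde O(M)$ time.

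If $v$ has a state, let $P_v$ be the cheapest unfolded record over $v$. Its cost is at most the price of every state over $v$.

### 4.3 Constructing the Functions

We make one more call in dimension $d-1$, on the whole of $H$, with vectors divided by 4 and radius 1. In the original units, it gives splines $\chi_\sigma$ that satisfy (S2) on $\mathrm{Box}(4)$, with $\chi_{\rm root}\le0$ on $\mathrm{Box}(4)$. Its paths are $16$-confined. By (S3) and (a), $\chi_\sigma\ge-\Lambda-1$ on $\mathrm{Box}(4)$.

The functions $\chi_\sigma+\Lambda+1$ are bounded by some $V=2^{\tilde O(1)}$. Take a kernel $K$ from Fact 2 in dimension $d-1$ for this $V$, choosing $S$ with $1/S=\tilde O(1)$ so that $R\le1$. Put $\bar\chi_\sigma=K*\chi_\sigma$. These functions satisfy (S2) on $\mathrm{Box}(3)$, and $\bar\chi_{\rm root}\le0$ there.

For a state $\sigma$ and $z\in[0,1)^d$, define
$$t_\sigma(z)=y(z)+\bar\chi_\sigma(z^\perp).$$
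These functions have three further properties.

**(e)** *If $\sigma$ has an entry edge, then $t_\sigma\le2$.*

The entry edge has its vector in $\mathrm{Box}(1)$ and weight at most 1. So (S2) gives $\bar\chi_\sigma\le1$ on $\mathrm{Box}(1)$.

**(f)** *For a continuation edge from $\sigma$ to $\sigma'$ over $a$, and $z,z+r_a\in[0,1)^d$, we have $t_{\sigma'}(z+r_a)\le t_\sigma(z)+Cc_a/\eta$.*

This is (S2), because the two terms $y(r_a)$ cancel.

**(g)** *If $\sigma=(u,\tau)$ has $t_\sigma(z)<3$ for some $z$, and $a=uv$ is cheap for $\tau$, then $\tau$ is not dropped at $v$.*

We have $\bar\chi_\sigma(z^\perp)<4$, so $\chi_\sigma<4$ at some point of $\mathrm{Box}(2)$. By (S3), some $16$-confined path to $\sigma$ has weight less than 5. By (L2), so does some path in $L(a,\sigma)$. The continuation edge adds at most 2.

*Definition of $\psi$.* Take $\pi$ from Fact 3, for a constant $T$ fixed below. Given $v$ and $z$, switch each state $\sigma$ over $v$ *on* independently with probability $\pi(t_\sigma(z))$. Let $Y_v$ be the minimum of $p_v$ and the prices of the states that are on. Put
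$$\psi^*_v(z)=\mathbb E\,Y_v.$$
The randomness only serves to define a formula. If the states have prices $q_1\le q_2\le\cdots$ and probabilities $\pi_1,\pi_2,\dots$, then
$$\psi_v^*=\sum_kq_k\pi_k\prod_{l<k}(1-\pi_l)+p_v\prod_l(1-\pi_l).\tag{6}$$

*Proof of (R2) for $\psi^*$.* Fix an arc $a=uv$ and points $z,z+r_a\in[0,1)^d$. Couple the experiment for $(u,z)$ with the experiment for $(v,z+r_a)$. For each type, draw one uniform number in $[0,1]$, and switch a state of that type on if the number is below its probability.

Call the outcome *exceptional* if a state over $u$ with an entry edge is off, or if a state $\sigma$ over $u$ with $t_\sigma(z)\ge3$ is on. By (e) and Fact 3, this has probability at most $\nu/U$. Exceptional outcomes thus contribute at most $\nu$ to $\mathbb E(Y_v-Y_u)$.

Consider any other outcome. If $Y_u=U$, then $Y_v\le Y_u$. If $Y_u<U$, then $Y_u=p(\tau)$ for a state $\sigma=(u,\tau)$ that is on and has $t_\sigma(z)<3$. There are three cases.

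- **Case 1: $a$ is not cheap for $\tau$.** Then $\eta<Cc_a$, and (b) gives $Y_v-Y_u\le(1+2C^2)c_a$.

- **Case 2: $a$ is cheap and $p_v<p(\tau)$.** Then $Y_v\le Y_u$.

- **Case 3: $a$ is cheap and $p_v\ge p(\tau)$.** By (c) and (g), $\tau$ continues at $v$. So $H$ contains the continuation edge over $a$ from $\sigma$ to $\sigma'=(v,\tau)$. If $\sigma'$ is on, then $Y_v\le Y_u$. If it is off, then (b) gives $Y_v-Y_u\le3C\eta$. By (f) and Fact 3, the probability that $\sigma$ is on while $\sigma'$ is off is $O(\log U)\cdot Cc_a/\eta$. Each type therefore contributes $O(c_a\log U)$ to the expectation.

Summing over the at most $\nu$ types, and using $c_a\ge1$, we obtain
$$\psi^*_v(z+r_a)\le\psi^*_u(z)+O(\nu\log U)\,c_a .$$

*Turning $\psi^*$ into a spline.* The only obstacle is that $t_\sigma$ may leave the interval on which $\pi$ is a polynomial. Let $g=\bar\chi_\sigma+\Lambda+1\ge0$ and $g_0=2^d(\Lambda+5)+1$. On each cube of the grid of side $S$, evaluate $g$ at one corner and apply Fact 2.

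- If the value is at most $g_0$, then $g\le2^dg_0+1$ on the whole cube. For a suitable constant $T$, we then have $|t_\sigma|\le T$ there, and $\pi(t_\sigma)$ is a spline on the cube.
- Otherwise $g>\Lambda+5$ on the whole cube, so $t_\sigma>3$ there. We replace the probability $\pi(t_\sigma)\le1/U$ by 0.

With these probabilities, (6) defines a spline $\psi_v$ that can be computed in $\tilde O(1)$ time. It satisfies $|\psi_v-\psi^*_v|\le\nu$. At a start node we have $\psi_v=p_v=1$, and we reset $\psi_v$ to 0. Since $c_a\ge1$, these changes preserve (R2) with $\alpha=O(\log^{d+1}U)$. Property (R1) is immediate.

At every other node, $\psi_v(z)$ is an average of numbers each of which is $U$ or the price of a state over $v$. So $\psi_v(z)<U$ implies that $P_v$ exists and that $c(P_v)\le\psi_v(z)$. At a start node, $P_v$ is empty. Together with (d), this gives (R3) and completes the proof of Lemma 6. ∎

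### 4.4 Completing the Induction

**Theorem 7.** *Fix $d\ge1$. Let $G$ be a DAG with $m$ edges and a source $s$. Each edge has a vector in $\mathbb Z^d$ and an integer weight, with all entries at most $W$ in absolute value. Given an integer $D\in[1,2mW]$ and $\varepsilon\in(0,1)$, we can list $\tilde O(1/\varepsilon^d)$ paths from $s$ to each vertex $v$, deterministically and in $\tilde O(m/\varepsilon^d)$ total time, with the following guarantee. For every $D$-confined path $Q$ from $s$ to $v$, some listed path $P$ is $(1+\varepsilon)D$-confined and satisfies*
$$w(P)\le w(Q)\qquad\text{and}\qquad\|r(P)-r(Q)\|\le\varepsilon D.$$
*Here $\tilde O$ hides a power of $\log(mW/\varepsilon)$ whose exponent depends on $d$.*

*Proof.* Dimension 0 is easy. By Lemmas 6 and 4 and induction, so is every fixed dimension. Delete the vertices that $s$ does not reach. Let $h$ be the power of two in $(\varepsilon D/8,\varepsilon D/4]$, and apply Fact 1 with $\delta=3h$ and $\rho=h\lceil D/h\rceil$. The precision is $O(\log(mW/\varepsilon))$. ∎

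**Corollary 8.** *If the vectors in Theorem 7 are nonnegative, then within the same time and size bounds we can compute lists with the following guarantee. For every path $Q$ from $s$ to $v$, some listed path $P$ to $v$ has $w(P)\le w(Q)$ and*
$$|r_i(P)-r_i(Q)|\le\varepsilon\,r_i(Q)\qquad\text{for }i=1,\dots,d.$$

*Proof.* Try all tuples $(D_1,\dots,D_d)$ of powers of two in $[1,2mW]$. For each tuple, put $D=\max_iD_i$, multiply coordinate $i$ by $D/D_i$, and apply the theorem with accuracy $\varepsilon/2$. Take the union of the lists.

Given $Q$, consider the tuple in which $D_i$ is the least power of two that is at least $\max\{1,r_i(Q)\}$. By nonnegativity, $Q$ is $D$-confined after scaling. The error in coordinate $i$ is at most $\varepsilon D_i/2$. This is at most $\varepsilon r_i(Q)$ if $r_i(Q)\ge1$. If $r_i(Q)=0$, the error is an integer smaller than 1, so it is zero. ∎

## 5 Closing Remarks

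We have not tried to optimize the constants or the polylogarithmic factors. Both grow quickly with $d$, and the algorithm as described is not practical.

Two questions remain open. The first is whether $\tilde O(m/\varepsilon^d)$ time is possible for $d\ge2$ in digraphs with cycles. Our proof depends on a topological order, and its recursive instances have negative weights even when the input does not. The second is whether, for $d\ge2$, the dependence on $\log W$ can be removed when only a single tuple of budgets is of interest. The number of rounds in Lemma 4 depends on the precision of the weights.

## A Applications

**Corollary 9.** *For constant $d$ and nonnegative integer inputs, each of the following can be done deterministically in $\tilde O(n/\varepsilon^d)$ time.*

1. *Approximate multiobjective knapsack with $n$ items and $d$ profits, as defined in Section 1.*
2. *For knapsack with $n$ items, one profit and $d$ capacity constraints, find a subset of at least the optimal profit that exceeds each capacity by a factor of at most $1+\varepsilon$.*
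3. *Schedule $n$ jobs on $d+1$ unrelated machines with makespan at most $1+\varepsilon$ times the optimum.*

*Proof.* Take vertices $0,\dots,n$, with one edge from $j-1$ to $j$ for each way of treating item or job $j$. Then $m=O(n)$, and we apply Corollary 8.

For part 1, the vector holds the profits. For part 2, the vector holds the sizes and the weight is the negated profit. We return the most profitable listed subset that fits the enlarged capacities. For part 3, the vector holds the loads of $d$ machines and the weight is the load of the remaining machine. We return the listed schedule of least makespan. ∎

**Corollary 10.** *For constant $d$, consider a digraph with $n$ vertices, $m$ edges and $d+1$ nonnegative integer costs per edge. In deterministic $\tilde O(mn/\varepsilon^d)$ time we can list $\tilde O(1/\varepsilon^d)$ paths between two given vertices with the following guarantee. Every path between them is matched by a listed one that is no worse in the first cost and at most $1+\varepsilon$ times worse in each other cost.*

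*Proof.* Discard unreachable vertices and make $n$ copies of the vertex set. Between consecutive copies, place a copy of every edge, and a zero-cost edge from each vertex to its own next copy. Apply Corollary 8 to this DAG. Deleting the cycles from a resulting walk increases no cost. ∎

## B A Matching Lower Bound on the Exponent

We use the following result of Abboud et al. [1]: under SETH, for no $\gamma>0$ can subset sum with $n$ numbers and target $T$ be solved in $n^{O(1)}T^{1-\gamma}$ time. The reduction is the standard splitting of numbers into digits.

**Proposition 11.** *Assume SETH, and fix $d\ge1$ and $\gamma\in(0,1)$. Then multiobjective knapsack with $d$ profits has no approximation scheme with running time $(n\log W)^{O(1)}(1/\varepsilon)^{d-\gamma}$. Consequently, the problem in Corollary 8 cannot be solved in $(m\log W)^{O(1)}(1/\varepsilon)^{d-\gamma}$ time.*

*Proof.* Take a subset sum instance whose numbers are at most $T$, and put $B=\lceil(T+1)^{1/d}\rceil$. Write each number with $d$ digits in base $B$. Create an item whose profits are these digits and whose weight is the sum of the digits.

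A subset sums to $T$ exactly when its profit vector $t\in\{0,\dots,nB-1\}^d$ satisfies $\sum_it_iB^{i-1}=T$. There are at most $n^d$ such vectors, and they are easy to enumerate, because each $t_i$ is determined modulo $B$ by the earlier coordinates.

Run the scheme with $\varepsilon=1/(2nB)$. Suppose that some subset has profit vector $t$. By integrality, some listed subset has all profits at least those of $t$ and weight at most $\sum_it_i$. Its profit vector must then equal $t$. We can thus decide the instance in $(n\log T)^{O(1)}T^{1-\gamma/d}$ time, contradicting [1]. ∎
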